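# Sharp Disagreement Coefficients for Finitely and Infinitely Smooth Classification Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the disagreement coefficient $\theta(\varepsilon)$ of classification problems whose boundary is the graph of a smooth function of $d$ variables. For infinitely smooth boundaries, Wang (2011) gave the bounds $\Omega(1)$ and $O(\log^{2d}\frac1\varepsilon)$ and left the gap open. We show that the true order is $(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d$, under weaker assumptions on the distribution. For continuous positive densities and interior targets we also find the leading constant, which depends only on $d$. For boundaries of finite order $\alpha$, the known bound requires a density comparable to a function of the same order. We allow any order $\beta\ge0$, require it in one coordinate only, and prove that the worst-case coefficient has order $\varepsilon^{-d/(d+\min(\alpha,2\beta+2))}$.

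**Keywords:** active learning, disagreement coefficient, smooth boundary, Christoffel function

## 1. Introduction

An active learner sees unlabeled data and decides which labels to buy. A natural policy is to buy a label only when the hypotheses that are still plausible disagree about it. The savings depend on how fast the region of disagreement shrinks, and the *disagreement coefficient* $\theta(\varepsilon)$ of Hanneke (2007) measures this speed. For thresholds on a line it is at most $2$. For intervals it can take its largest possible value, $1/\varepsilon$.

The standard nonparametric example is the boundary fragment class, in which the two labels are separated in $[0,1]^{d+1}$ by the graph of a smooth function. Wang (2011, Theorems 9 and 10) proved two upper bounds for it.

- If the boundaries are $\alpha$th order smooth, $\alpha>d$, and the density is within constant factors of an $\alpha$th order smooth function, then $\theta(\varepsilon)=O(\varepsilon^{-d/(\alpha+d)})$. This is tight for the uniform distribution.
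- If the boundaries are infinitely smooth and the density lies between two positive constants, then $\theta(\varepsilon)=O(\log^{2d}\frac1\varepsilon)$. No nontrivial lower bound was given, and narrowing the gap was posed as an open problem.

In this paper we improve both theorems and prove matching lower bounds. The first conclusion turns out to need smoothness of the density only of order $\max(\alpha/2-1,0)$, and only in the last coordinate. This order is necessary, and we find the exact exponent below it. For infinitely smooth boundaries we close the gap. If the density is continuous and positive and the target is in the interior of the class, then
$$\theta(\varepsilon)=(2\Lambda_d+o(1))\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^d ,$$
where $\Lambda_d$ is an extremal constant from Fourier analysis and $2\Lambda_1=1.0818\ldots$. The same order holds for every density comparable to a real analytic function, even one with zeros. We also obtain the exact order for the larger classes of analytic and Gevrey boundaries.

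### 1.1 Related Works

The closest work is Wang (2011), and we know of no later improvement of its bounds on $\theta$. Its conference version (Wang, 2009) already stated an exponential gain for infinitely smooth boundaries and distributions. The journal version proves the polylogarithmic bound for densities bounded away from zero. For parametric classes, bounds on $\theta$ appear in Friedman (2009), Balcan and Long (2013) and the survey of Hanneke (2014).

Other works design algorithms whose cost depends less on $\theta$, or not at all. Castro and Nowak (2008) and Locatelli et al. (2018) do so for boundary fragments, with membership queries and a geometric noise condition. Zhang and Chaudhuri (2014) and Hanneke (2025) do so for VC classes. These results do not determine the coefficient itself.

Our proofs adapt several known tools.

- Lemma 7 is the barycentric spanner argument (Awerbuch and Kleinberg, 2008) combined with the power trick of approximation theory (see Brevig et al., 2022). Langberg and Schulman (2010) use such bases in a related way to bound total sensitivity.
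- Lemma 8 follows the approximation of convex bodies by Dudley (1974) and Bronshtein and Ivanov (1975).
- Lemma 9 uses the Bautin ideal method (see Yomdin, 2014).
- Lemma 11 is a multivariate form of a limit theorem of Levin and Lubinsky (2015) for $L_p$ Christoffel functions. See Ganzburg (2021) for related limits on the cube.

We prove each of them in the form we need.

## 2. Background

Let $\mathcal H$ be a set of classifiers, $\mathcal D_X$ the distribution of the instances, and $h^*\in\mathcal H$ the target. Put $\rho(h,h')=\Pr(h(X)\ne h'(X))$ and $B(h^*,r)=\{h\in\mathcal H:\rho(h,h^*)\le r\}$.

**Definition 1** *Let $\Delta(r)$ be the probability that $h(X)\neq h^*(X)$ for some $h\in B(h^*,r)$. The disagreement coefficient is $\theta(\varepsilon)=\sup_{r\ge\varepsilon}\Delta(r)/r$.*

The next result links $\theta$ to the algorithms $A^2$ and DHM. It is due to Hanneke (2011) and Koltchinskii (2010); see Wang (2011, Theorem 4 and Equation 4). We use it only in Section 3.2.1. The notation $\tilde O$ hides logarithmic factors.

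**Theorem 2** *Let $h^*\in\mathcal H$ be the Bayes classifier. Assume Tsybakov's condition $\Pr(|\Pr(Y=1|X)-\frac12|\le t)=O(t^{1/(\kappa-1)})$ with $1<\kappa<\infty$. Assume that the $L_2(\mathcal D_X)$ bracketing entropy of $\mathcal H$ at scale $t$ is $O(t^{-2\zeta})$ with $0<\zeta<1$. Then, at any fixed confidence, variants of $A^2$ and DHM reach excess error $\varepsilon$ with*
$$\tilde O\big(\theta(\varepsilon^{1/\kappa})\,\varepsilon^{-2+(2-\zeta)/\kappa}\big)$$
*labels.*

The corresponding passive rate is $\varepsilon^{-2+(1-\zeta)/\kappa}$ (Tsybakov, 2004).

## 3. Main Results

Section 3.1 describes the boundaries and the distributions. Section 3.2 gives the upper bounds and then the lower bounds. Section 3.3 compares our method with the earlier one.

Throughout, $K$ and $c$ are positive constants that may change from line to line. They depend on the learning problem, but not on points or on parameters such as $r,\varepsilon,\ell,n$. The space of real polynomials of total degree at most $n$ in $d$ variables is $\Pi_n$.

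### 3.1 Smoothness

Write instances as $(x,z)\in[0,1]^d\times[0,1]$. A continuous boundary $f:[0,1]^d\to[0,1]$ defines the classifier $h_f$, which equals $+1$ exactly when $z\ge f(x)$. Thus graphs stay in the cube and share one orientation, as in the proofs of Wang (2011). The target is $h^*=h_{f^*}$.

For $\alpha>0$ let $\underline\alpha$ be the largest integer strictly below $\alpha$, and set
$$\|f\|_\alpha=\max_{|\mathbf k|\le\underline\alpha}\sup|D^{\mathbf k}f|+\max_{|\mathbf k|=\underline\alpha}\sup_{x\ne x'}\frac{|D^{\mathbf k}f(x)-D^{\mathbf k}f(x')|}{\|x-x'\|^{\alpha-\underline\alpha}} .$$
Also set $\|f\|_0=\sup|f|$. Wang's classes are $\mathcal H_C^\alpha=\{h_f:\|f\|_\alpha\le C\}$ and $\mathcal H_C^\infty=\bigcap_{\alpha>0}\mathcal H_C^\alpha$. We treat the latter as the first member of a scale.

**Definition 3 (Gevrey Boundaries)** *Fix $R\ge1$ and $s\ge0$, and let*
$$|f|_s=\sup_{\mathbf k}\frac{\sup|D^{\mathbf k}f|}{R^{|\mathbf k|}(|\mathbf k|!)^s}.$$
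*A hypothesis space $\mathcal H$ has Gevrey order $s$ if its boundaries form a bounded set in this norm. The target is interior if there is $c>0$ such that $h_{f^*+\phi}\in\mathcal H$ whenever $|\phi|_s\le c$.*

For $R=1$ we have $|f|_0\le\sup_\alpha\|f\|_\alpha\le(d+1)|f|_0$. So $\mathcal H_C^\infty$ has order $0$, and a target is interior if $0<f^*<1$ and $\sup_\alpha\|f^*\|_\alpha<C$. Order $1$ corresponds to analytic boundaries.

We write the distribution as $\mathcal D_X(dx,dz)=\mu(dx)\mu_x(dz)$. Here $\mu$ is a probability measure on $[0,1]^d$, and each $\mu_x$ is a finite atomless measure on $[0,1]$, not necessarily normalized. If $\mathcal D_X$ has a density $p$, we may take $\mu$ to be Lebesgue measure and $\mu_x(dz)=p(x,z)dz$.

**Definition 4 (Vertical Regularity)** *The distribution is vertically $\beta$-smooth, $0\le\beta<\infty$, if there are constants $0<a\le b$ such that each $\mu_x$ has a density between $ag_x$ and $bg_x$, for some $g_x\ge0$ with $\|g_x\|_\beta\le1$.*

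*It is vertically doubling if there is $A\ge2$ such that $\mu_x(J)\le A\mu_x(I)$ for all $x$ and all intervals $I\subset J\subset[0,1]$ with $|J|\le2|I|$.*

Neither condition asks for any regularity in $x$ beyond measurability, and $\mu$ may be singular. Every bounded density is vertically $0$-smooth.

### 3.2 Disagreement Coefficient

We begin with finite smoothness.

**Theorem 5** *Let the hypothesis space be $\mathcal H_C^\alpha$ with $0<\alpha\le\infty$, and let $\mathcal D_X$ be vertically $\beta$-smooth. Then for every target and all $\varepsilon\in(0,1]$,*
$$\theta(\varepsilon)\le K\left(\frac1\varepsilon\right)^{\frac d{\gamma+d}},\qquad\gamma=\min(\alpha,\,2\beta+2),$$
*where $K$ depends only on $d,\alpha,\beta,C,a,b$.*

Wang's Theorem 9 follows by taking $\beta=\alpha$, but its exponent is already reached when $\beta\ge\alpha/2-1$. For $\alpha\le2$ a bounded density suffices.

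For infinite smoothness, define for small $\varepsilon$
$$N_s(\varepsilon)=\frac{\log(1/\varepsilon)}{(1-s)\log\log(1/\varepsilon)}\quad(0\le s<1),\qquad N_s(\varepsilon)=\log^s\frac1\varepsilon\quad(s\ge1).$$
Say that a continuous integrable function $G$ on $\mathbb R^d$ has *bandwidth* $m$ if $\int G(y)e^{-i\xi\cdot y}dy=0$ whenever $\sum_i|\xi_i|>m$. Let
$$\Lambda_d=\sup\Big\{|G(0)|:\ G\text{ has bandwidth }\pi,\ \int|G|\le1\Big\}.$$
This constant is positive, and Fourier inversion gives $\Lambda_d\le1/d!$. Hörmander and Bernhardsson (1993) showed that $0.5409288219\le\Lambda_1\le0.5409288220$; see Brevig et al. (2022).

**Theorem 6** *Let $\mathcal H$ have Gevrey order $s$. For example, let $\mathcal H=\mathcal H_C^\infty$ and $s=0$.*

*(a) If $\mathcal D_X$ is vertically doubling, then $\theta(\varepsilon)=O(N_s(\varepsilon)^d)$ for every target. This holds in particular if $\mathcal D_X$ has a density within constant factors of a function that is real analytic on a neighborhood of $[0,1]^{d+1}$.*

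*(b) If $s<1$, the target is interior, and $\mathcal D_X$ has a continuous, strictly positive density on $[0,1]^{d+1}$, then*
$$\lim_{\varepsilon\to0}\frac{\theta(\varepsilon)}{N_s(\varepsilon)^d}=2\Lambda_d .$$

Constants are analytic, so part (a) covers all the distributions in Wang's Theorem 10.

The idea behind the upper bounds is to select a few members of $B(h^*,r)$ that approximate its whole region of disagreement. Each of them disagrees with $h^*$ on mass at most $r$. On each vertical line, what they miss is comparable in length to what they cover, up to a small error. Vertical regularity turns this comparison of lengths into a comparison of masses.

The selection is made by two lemmas that do not involve the distribution. All lemmas are proved in Section 4.

**Lemma 7** *Let $S$ be a uniformly bounded set of functions on a cube $Q\subset\mathbb R^d$, each within uniform distance $E$ of a member of $\Pi_n$. Let $q\ge1$ be an integer and $D=\dim\Pi_{qn}$. There are $\phi_1,\dots,\phi_m\in S$ with $m\le D$ such that*
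$$|\phi(x)|\le2\Big(\sum_{i}|\phi_i(x)|^q\Big)^{1/q}+3DE\qquad\text{for all }\phi\in S,\ x\in Q .$$

**Lemma 8** *Let $0<\alpha<\infty$ and $0<\ell\le1$. Let $S$ be a nonempty set of functions on $[0,1]^d$ with $\|\phi\|_\alpha\le2C$. There is $S'\subset S$ with $|S'|\le K\ell^{-d}$ such that*
$$\sup_{\phi\in S}\phi(x)\le\max_{\phi\in S'}\phi(x)+K\ell^{\min(\alpha,2)}\qquad\text{for all }x,$$
*where $K$ depends only on $d$ and $C$.*

Theorem 6 needs three more facts.

**Lemma 9** *A density within constant factors of a function that is real analytic on a neighborhood of $[0,1]^{d+1}$ is vertically doubling.*

**Lemma 10** *If $0\le s<1$, $n\ge1$ and $P\in\Pi_n$, then $|P|_s\le K^n n^{(1-s)n}\int_{[0,1]^d}|P|$.*

**Lemma 11** *Let $w$ be continuous and positive on $[0,1]^d$, and let $M_n(x)=\max\{|P(x)|:P\in\Pi_n,\ \int w|P|\le1\}$. Then $\int wM_n=(\Lambda_d+o(1))n^d$.*

The proofs below share the following notation. Let $S_r=\{f-f^*:h_f\in B(h^*,r)\}$. Let $I_x(\phi)$ be the closed interval between $f^*(x)$ and $f^*(x)+\phi(x)$, and let $J_x=\bigcup_{\phi\in S_r}I_x(\phi)$. Then $J_x$ is a subinterval of $[0,1]$ whose endpoints are semicontinuous in $x$, and
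$$\int\mu_x(I_x(\phi))\,d\mu\le r\quad(\phi\in S_r),\qquad\Delta(r)=\int\mu_x(J_x)\,d\mu. \tag{1}$$

**Proof of Theorem 5** Since $\mathcal H_C^\infty\subset\mathcal H_C^{2\beta+2}$, we may assume $\alpha<\infty$. Put $\sigma=\min(\alpha,2)$. Let $1/\ell$ be a positive integer, and divide $[0,1]^d$ into cubes of side $\ell$. By Taylor's theorem, on each cube every $\phi\in S_r$ is within $K\ell^\alpha$ of $\Pi_{\underline\alpha}$.

Apply Lemma 7 with $q=1$ on each cube, and apply Lemma 8 to $S_r$ and to $-S_r$. Collect the selected members of $S_r$ in a set $S'$, so that $|S'|\le K\ell^{-d}$. Let $I_x=\bigcup_{\phi\in S'}I_x(\phi)$, a subinterval of $J_x$. By (1),
$$\int\mu_x(I_x)\,d\mu\le Kr\ell^{-d}. \tag{2}$$
Lemma 7 gives $|J_x|\le K_1(|I_x|+\ell^\alpha)$ for a constant $K_1\ge1$. By Lemma 8, each of the at most two components of $J_x\setminus I_x$ has length at most $K\ell^\sigma$. We claim that
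$$\mu_x(J_x)\le K\mu_x(I_x)+K\ell^\gamma. \tag{3}$$

If $|I_x|\le\ell^\alpha$, then $\mu_x(J_x)\le b|J_x|\le2bK_1\ell^\alpha$, and (3) holds.

Otherwise $|J_x|\le2K_1|I_x|$. Let $Z$ be a component of $J_x\setminus I_x$. Then $I_x$ contains an interval $Z'$ adjacent to $Z$ of length $|Z|/(2K_1)$. Let $P$ be the Taylor polynomial of $g_x$ of degree $\underline\beta$ at their common endpoint, with $P=0$ if $\beta=0$. On $Z\cup Z'$ we have $|g_x-P|\le K|Z|^\beta$. Rescaling and the equivalence of norms on polynomials of bounded degree give $\int_Z|P|\le K\int_{Z'}|P|$. Hence
$$\mu_x(Z)\le b\int_Zg_x\le K\int_{Z'}g_x+K|Z|^{1+\beta}\le K\mu_x(I_x)+K\ell^{\sigma(1+\beta)} .$$
Since $\sigma(1+\beta)\ge\gamma$, this proves (3).

Equations (1)–(3) give $\Delta(r)\le K(r\ell^{-d}+\ell^\gamma)$. For $r\le1$, take $1/\ell=\lceil r^{-1/(\gamma+d)}\rceil$ to obtain $\Delta(r)/r\le Kr^{-d/(\gamma+d)}$. For $r>1$ the ratio is at most $1$. ■

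**Proof of Theorem 6** By Taylor's theorem, on a cube of side $\ell$ every $\phi\in S_r$ is within
$$E=K(Rd\ell)^{n+1}\big((n+1)!\big)^{s-1} \tag{4}$$
of $\Pi_n$. If $s<1$ and $n\sim\lambda N_s(r)$ for a fixed $\lambda>0$, then $(1-s)n\log n\sim\lambda\log\frac1r$ as $r\to0$. In that case
$$K^nn^{(1-s)n}=r^{-\lambda+o(1)},\qquad\text{and}\qquad E=r^{\lambda+o(1)}\ \text{ for }\ell=1. \tag{5}$$

*Part (a).* Let $q=\lceil\log_2A\rceil$, and define $\tau\in(0,1]$ by $2^{-\tau}=1-1/A$. For intervals $I\subset J\subset[0,1]$ with $|J|>0$,
$$(|I|/|J|)^q\mu_x(J)\le A\mu_x(I),\qquad\mu_x(I)\le4|I|^\tau\mu_x([0,1]). \tag{6}$$
For the first inequality, enlarge $I$ to $J$ in $\lceil\log_2(|J|/|I|)\rceil$ doubling steps. For the second, note that each half of a dyadic interval carries at most a fraction $1-1/A$ of its mass, and that $I$ is covered by two dyadic intervals of length at most $2|I|$.

Divide $[0,1]^d$ into cubes of side $\ell$, and apply Lemma 7 to $S_r$ on each cube with this $q$. Given $x$, let $\phi_1,\dots,\phi_m$ be the functions selected for its cube, and put $T=(\sum_i|\phi_i(x)|^q)^{1/q}$. Then $|J_x|\le4T+6DE$.

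If $T\le DE$, then (6) gives $\mu_x(J_x)\le4(10DE)^\tau\mu_x([0,1])$. If $T>DE$, then $0<|J_x|\le10T$, and (6) gives
$$\mu_x(J_x)\le10^q\sum_i\Big(\frac{|\phi_i(x)|}{|J_x|}\Big)^q\mu_x(J_x)\le10^qA\sum_i\mu_x(I_x(\phi_i)).$$
Integrating and using (1), we obtain
$$\Delta(r)\le10^qA\,D\ell^{-d}\,r+4(10DE)^\tau,\qquad D\le(qn+1)^d .$$

If $s<1$, take $\ell=1$ and $n=\lceil\frac3\tau N_s(r)\rceil$. If $s\ge1$, take $n=\lceil\frac3\tau\log\frac1r\rceil$ and $1/\ell=\lceil eRd(n+1)^{s-1}\rceil$, so that (4) gives $E\le Ke^{-n}$. In both cases $D\ell^{-d}=O(N_s(r)^d)$ and $(DE)^\tau=o(r)$. Thus $\Delta(r)/r=O(N_s(r)^d)$.

For small $r$, the function $N_s(r)$ increases to infinity as $r$ decreases. Away from $r=0$ the ratio $\Delta(r)/r$ is bounded. The bound therefore passes to $\theta$. The last assertion of (a) is Lemma 9.

*Part (b).* For the same reason, it suffices to show that $\Delta(r)\sim2\Lambda_d\,rN_s(r)^d$. Let $p$ be the density, put $w(x)=p(x,f^*(x))$, and fix $\eta\in(0,1)$. An interior target is bounded away from $0$ and $1$. By uniform continuity there is $t_0>0$ with
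$$(1-\eta)w(x)\le p(x,f^*(x)+t)\le(1+\eta)w(x)\qquad\text{for all }x\text{ and }|t|\le t_0. \tag{7}$$

We first bound $\Delta(r)$ from above. The members of $S_r$ are uniformly Lipschitz and satisfy $\int|\phi|\le r/\min p$. For small $r$ they are therefore bounded by $t_0$, and (7) gives $\int w|\phi|\le r/(1-\eta)$. Take $n=\lceil(1+\eta)N_s(r)\rceil$. By (5), each $\phi\in S_r$ is within $o(r)$ of $\Pi_n$. Consequently, uniformly in $\phi$ and $x$,
$$|\phi(x)|\le\Big(\frac r{1-\eta}+o(r)\Big)M_n(x)+o(r).$$
Also $\mu_x(J_x)\le2(1+\eta)w(x)\sup_{\phi\in S_r}|\phi(x)|$. Lemma 11 now yields
$$\limsup_{r\to0}\frac{\Delta(r)}{rN_s(r)^d}\le2\Lambda_d\frac{(1+\eta)^{d+1}}{1-\eta}.$$

For the lower bound take $n=\lfloor(1-\eta)N_s(r)\rfloor$. By Lemma 10 and (5), all $P\in\Pi_n$ with $\int w|P|\le r/(1+\eta)$ satisfy $|P|_s\le r^{\eta+o(1)}$, uniformly. For small $r$, therefore, $h_{f^*\pm P}\in\mathcal H$ and $\sup|P|\le t_0$. By (7), $\pm P\in S_r$. So $J_x$ contains the interval of radius $rM_n(x)/(1+\eta)\le t_0$ around $f^*(x)$. By (7) and Lemma 11,
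$$\liminf_{r\to0}\frac{\Delta(r)}{rN_s(r)^d}\ge2\Lambda_d\frac{(1-\eta)^{d+1}}{1+\eta}.$$
Letting $\eta\to0$ completes the proof. ■

We turn to lower bounds. The first shows that Theorem 5 is tight for every pair $(\alpha,\beta)$, even if the density itself is required to be smooth in all variables.

**Theorem 12** *For all $0<\alpha\le\infty$, $0\le\beta<\infty$ and $C>0$, there are a target in $\mathcal H_C^\alpha$ and a density $p$ on $[0,1]^{d+1}$ with $\|p\|_\beta<\infty$ such that $\theta(\varepsilon)=\Omega(\varepsilon^{-d/(\gamma+d)})$, where $\gamma=\min(\alpha,2\beta+2)$.*

**Proof** Let $f^*\equiv z_0=\frac12\min(1,C)$.

If $\alpha\le2\beta+2$, we use the uniform density and a bump, as in Wang (2011, Theorem 13). Fix a smooth, compactly supported $\psi\ge0$ with $\psi(0)=1$. For a small constant $c$, all $\ell\le1$ and all $x_0$, the function $c\ell^\alpha\psi((x-x_0)/\ell)$ belongs to $S_r$ with $r=K\ell^{\alpha+d}$. Hence $\Delta(r)\ge c\ell^\alpha$, which gives the claim.

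Now let $\alpha>2\beta+2$. For a small constant $c$ put
$$F(x)=c(d+1+\|x\|^2),\qquad p(x,z)=c_1\big(|z-z_0|-F(x)\big)_+^\beta ,$$
where $c_1$ normalizes $p$, and $u_+^0$ is the indicator of $u>0$. Since $F>0$, the density is a multiple of the sum of the two functions $(\pm(z-z_0)-F)_+^\beta$. So $\|p\|_\beta<\infty$.

For $x_0\in[0,1]^d$ and $0<t\le c$, the function
$$\phi(x)=F(x)+t-c\|x-x_0\|^2$$
is affine and nonnegative. If $c$ is small enough, $h_{f^*+\phi}\in\mathcal H_C^\infty\subset\mathcal H_C^\alpha$. Moreover,
$$\rho(h_{f^*+\phi},h^*)=\frac{c_1}{1+\beta}\int_{[0,1]^d}\big(t-c\|x-x_0\|^2\big)_+^{1+\beta}dx\le Kt^{1+\beta+d/2}=:r .$$
Since $\phi(x_0)=F(x_0)+t$ and $x_0$ is arbitrary, $\Delta(r)\ge c_1t^{1+\beta}/(1+\beta)$. Thus $\Delta(r)/r=\Omega(t^{-d/2})=\Omega(r^{-d/(2\beta+2+d)})$ for all small $r$. ■

The second lower bound matches Theorem 6(a). It holds for each interior target and each density of the stated kind, including all densities between two positive constants.

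**Theorem 13** *Let $\mathcal H$ have Gevrey order $s$, and let the target be interior. If the density $p$ is within constant factors of a function $g$ that is real analytic on a neighborhood of $[0,1]^{d+1}$, then $\theta(\varepsilon)=\Theta(N_s(\varepsilon)^d)$.*

**Proof** Only the lower bound remains. We first construct, for every small $t$ and every $x_0\in[0,1]^d$, a function $\psi$ with
$$0\le\psi\le2^d,\qquad\psi(x_0)\ge1,\qquad\int_{[0,1]^d}\psi\le KN_s(t)^{-d},\qquad|\psi|_s\le t^{-2/3}. \tag{8}$$

For $s\ge1$ let $\omega=(\frac1{2s}\log\frac1t)^s$ and $\psi(x)=\prod_i\operatorname{sinc}^2(\omega(x_i-x_{0,i})/2)$, where $\operatorname{sinc}u=(\sin u)/u$. Each factor has integral $2\pi/\omega$ over $\mathbb R$ and is a translate of the characteristic function of a distribution on $[-\omega,\omega]$. Therefore
$$|D^{\mathbf k}\psi|\le\omega^{|\mathbf k|}\le(|\mathbf k|!)^s\exp(s\omega^{1/s})=(|\mathbf k|!)^st^{-1/2},$$
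and (8) holds.

For $s<1$ let $m=\lfloor N_s(t)/(2d)\rfloor$, and take the normalized Fejér kernel $\chi(u)=\big(\frac{\sin(mu/2)}{m\sin(u/2)}\big)^2$. It satisfies $0\le\chi\le\chi(0)=1$ and has integral $2\pi/m$ over a period. Write $x_i=(1+\cos y_i)/2$ with $y_i\in[0,\pi]$, let $y_0$ correspond to $x_0$, and put
$$\psi(x)=\prod_i\big(\chi(y_i-y_{0,i})+\chi(y_i+y_{0,i})\big).$$
Each factor is an even trigonometric polynomial in $y_i$ of degree less than $m$. So $\psi\in\Pi_{dm}$, and $\int\psi\,dx\le(\pi/m)^d$. Lemma 10 and (5) give $|\psi|_s\le t^{-1/2+o(1)}$, which proves (8).

Next let $j$ be the least integer for which $\partial_z^jg(x,f^*(x))$ is not identically zero in $x$. It exists because $g$ is analytic and not identically zero on the cube. By Taylor's theorem in $z$, we have $p(x,f^*(x)+u)\le Ku^j$ for all $x$ and all $0\le u\le 1-f^*(x)$. Since $g\ge0$, there is also a cube $Q_0$ of positive volume on which $p(x,f^*(x)+u)\ge cu^j$ for all small $u\ge0$.

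Define $t$ by $t^{j+1}=c_0\,\varepsilon N_s(\varepsilon)^d$. As $\varepsilon\to0$, the ratio $N_s(t)/N_s(\varepsilon)$ tends to a positive limit that does not depend on $c_0$. By (8), for small $\varepsilon$ we have $h_{f^*+t\psi}\in\mathcal H$ and
$$\rho(h_{f^*+t\psi},h^*)\le K\int(t\psi)^{j+1}\le Kt^{j+1}N_s(t)^{-d}\le\varepsilon ,$$
provided the constant $c_0$ is small enough. As $x_0$ is arbitrary, the interval $J_x$ at radius $\varepsilon$ contains $[f^*(x),f^*(x)+t]$ for every $x$. Integrating over $Q_0$ gives $\Delta(\varepsilon)\ge ct^{j+1}=cc_0\,\varepsilon N_s(\varepsilon)^d$. ■

#### 3.2.1 Label Complexity for Smooth Problems

Wang (2011, Theorem 14) deduced that $A^2$ and DHM improve on the passive rate when the density is comparable to an $\alpha$th order smooth function. A bounded density is in fact enough.

**Theorem 14** *Let $d<\alpha<\infty$, let the Bayes classifier lie in $\mathcal H_C^\alpha$, and assume Tsybakov's condition with $1<\kappa<\infty$. If $\mathcal D_X$ has a bounded density, then the algorithms of Theorem 2 use*
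$$\tilde O\Big(\varepsilon^{-2+\frac{1-d/\alpha}\kappa}\cdot\varepsilon^{\frac\gamma{\kappa(\gamma+d)}}\Big)$$
*labels, with $\gamma=\min(\alpha,2)$. If $\mathcal D_X$ is also vertically $\beta$-smooth, this holds with $\gamma=\min(\alpha,2\beta+2)$.*

**Proof** For a bounded density, the entropy condition holds with $\zeta=d/\alpha$ (van der Vaart and Wellner, 1996; see Wang, 2011, Proposition 8). Substitute Theorem 5 into Theorem 2. ■

The first factor is the passive rate, so the saving is polynomial. Theorem 14 concerns these particular algorithms, and we do not claim that it is minimax optimal.

### 3.3 Discussion

Wang's proof bounds the largest vertical mass of the region of disagreement by means of Landau–Kolmogorov inequalities. For $\mathcal H_C^\infty$, no bound of this kind can give the right order. Take the uniform distribution and an interior target, and let $L_k$ be the Legendre polynomials on $[0,1]$ with $L_k(1)=1$. The polynomial
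$$P(x)=m^{-2d}\prod_i\Big(\sum_{k<m}(2k+1)L_k(x_i)\Big)^2$$
has integral $1$ and equals $m^{2d}$ at $(1,\dots,1)$. By Lemma 10, $rP\in S_r$ for $m=\lfloor N_0(r)/(4d)\rfloor$ and small $r$. So the region has width $\Omega(rN_0(r)^{2d})$ at a corner, while its average width has order $rN_0(r)^d$.

The order $2\beta+2$ in Theorem 5 has a geometric meaning. Where a density vanishes along a curved surface, even affine boundaries can cut off caps of very small mass. For $\beta=0$ this gives $\Delta(r)\asymp r^{2/(d+2)}$, the familiar order of the wet part of a smooth convex body in $\mathbb R^{d+1}$ (Bárány and Larman, 1988). Our second example in Theorem 12 is a weighted form of that picture. Theorem 5 shows that no configuration is worse than these caps or Wang's bumps.

## 4. Proofs of Lemmas 7–11

**Proof of Lemma 7** Choose an approximating polynomial $P_\phi$ for each $\phi\in S$. The powers $P_\phi^q$ form a bounded subset of $\Pi_{qn}$, whose span has some dimension $m\le D$. If $m=0$, the claim is immediate.

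Otherwise fix a basis of the span. Choose $\phi_1,\dots,\phi_m$ so that $|\det(P_{\phi_1}^q,\dots,P_{\phi_m}^q)|$ is at least half its supremum. By Cramer's rule, $P_\phi^q=\sum_ic_iP_{\phi_i}^q$ with all $|c_i|\le2$. Minkowski's inequality then gives
$$|\phi(x)|\le E+2\Big(\sum_i|P_{\phi_i}(x)|^q\Big)^{1/q}\le E+2DE+2\Big(\sum_i|\phi_i(x)|^q\Big)^{1/q}.\qquad■$$

**Proof of Lemma 8** Let $\sigma=\min(\alpha,2)$. For $\phi\in S$ and a point $x$, put $v=\nabla\phi(x)$ if $\alpha>1$ and $v=0$ otherwise. Then $\|v\|\le K$ and
$$|\phi(y)-\phi(x)-v\cdot(y-x)|\le K\|y-x\|^\sigma .$$
Multiply all members of $S$ by $\ell^{2-\sigma}\le1$. It suffices to approximate the supremum $F$ of the rescaled functions within $K\ell^2$.

For each $x$ choose a rescaled function $\phi_x$ with $\phi_x(x)\ge F(x)-\ell^2$, and let $v_x$ be its rescaled vector $v$ at $x$. Since $\ell^{2-\sigma}t^\sigma\le t^2+\ell^2$, there is a constant $L$ such that $\|v_x\|\le L$ and, with $t=\|y-x\|$,
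$$F(y)\ge\phi_x(y)\ge F(x)+v_x\cdot(y-x)-L(t^2+\ell^2). \tag{9}$$
Adding (9) to the same inequality with $x$ and $y$ exchanged gives $(v_y-v_x)\cdot(y-x)\ge-2L(t^2+\ell^2)$. Hence the map $\Gamma(x)=3x+v_x/L$ satisfies
$$(\Gamma(y)-\Gamma(x))\cdot(y-x)\ge t^2-2\ell^2 .$$

The image of $\Gamma$ lies in a ball of radius $1+3\sqrt d$. So there is a set $\mathcal N$ of at most $K\ell^{-d}$ points such that every $y$ has some $x\in\mathcal N$ with $\|\Gamma(y)-\Gamma(x)\|\le\ell$. For this pair, $t^2-2\ell^2\le\ell t$. It follows that $t\le2\ell$ and $\|v_y-v_x\|\le7L\ell$. Using (9) in both directions,
$$\phi_x(y)\ge F(y)+(v_x-v_y)\cdot(y-x)-2L(t^2+\ell^2)\ge F(y)-24L\ell^2 .$$
Let $S'$ consist of the members of $S$ corresponding to $\phi_x$, $x\in\mathcal N$. ■

**Proof of Lemma 9** It suffices to treat the analytic function $g$ itself, which is nonnegative on the cube. Fix a point of the cube, move it to the origin, and expand $g=\sum_ja_j(x)z^j$. Rings of analytic germs are Noetherian. So for some $n$, all the $a_j$ lie in the ideal $\mathfrak a$ generated by $a_0,\dots,a_n$ in the ring of germs in $(x,z)$.

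The germ $\sum_{j>n}a_jz^{j-n-1}$ belongs to $\mathfrak a+(z^k)$ for every $k$. By Krull's intersection theorem it belongs to $\mathfrak a$. Near the origin we therefore have
$$g(x,z)=\sum_{j\le n}a_j(x)\big(z^j+z^{n+1}u_j(x,z)\big)$$
with analytic $u_j$. The matrix $\big(\partial_z^i(z^j+z^{n+1}u_j)\big)_{0\le i,j\le n}$ is invertible at the origin. Put $\bar a(x)=\max_{j\le n}|a_j(x)|$. On a small box around the origin,
$$\bar a(x)\le K\max_{i\le n}|\partial_z^ig(x,z)|,\qquad|\partial_z^{n+1}g(x,z)|\le K\bar a(x).$$

Let $I\subset J$ with $|J|\le2|I|$, and let $\{x\}\times J$ lie in both this box and the cube. Let $P$ be the Taylor polynomial of $g(x,\cdot)$ of degree $n$ at the left endpoint of $I$. The last display, rescaling and the equivalence of norms give
$$\int_J|g-P|\le K\bar a(x)|I|^{n+2},\qquad\int_I|P|\ge c\,\bar a(x)|I|^{n+1},\qquad\int_J|P|\le K\int_I|P| .$$
When $|I|$ is below a threshold independent of $x$, the first integral is at most $\frac12\int_I|P|$. It follows that $\int_Jg\le K\int_Ig$.

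By compactness, there are $\ell_0>0$ and $A_0\ge2$ such that the doubling inequality holds with constant $A_0$ for all $x$ whenever $|J|\le\ell_0$. To handle longer intervals, divide $[0,1]$ into $k=\lceil4/\ell_0\rceil$ equal pieces. Adjacent pieces have masses within a factor $A_0$ of each other. If $|J|>\ell_0$, then $I$ contains a piece, so $\int_Jg\le kA_0^k\int_Ig$. ■

**Proof of Lemma 10** The Legendre polynomial $L_k(u)=\sum_i(-1)^{k+i}\binom ki\binom{k+i}iu^i$ satisfies $|L_k|\le1$ on $[0,1]$ and $\int_0^1L_k^2=1/(2k+1)$. The absolute values of its coefficients sum to at most $8^k$.

Expand $P$ in products of Legendre polynomials of total degree at most $n$. There are at most $(n+1)^d$ terms, each with coefficient at most $(2n+1)^d\int|P|$ in absolute value. So the absolute values of the monomial coefficients of $P$ sum to at most $K^n\int|P|$.

On the cube, a derivative of order $k\le n$ of any of these monomials is bounded by $n^k$, and higher derivatives vanish. Finally,
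$$n^k/(k!)^s=(n^k/k!)^sn^{(1-s)k}\le e^{sn}n^{(1-s)n}.\qquad■$$

**Proof of Lemma 11** Substitute $x_i=(1+\cos y_i)/2$. For $y\in\mathbb R^d$ put $W(y)=w(x)$ and $U(y)=P(x)\prod_i\frac12\sin y_i$, and let $m=n+d$.

The function $\sin((k+1)u)/\sin u$ is a polynomial of degree $k$ in $\cos u$. Hence $P\mapsto U$ maps $\Pi_n$ onto the space $\mathcal O_m$ of real trigonometric polynomials that are odd in each variable and whose frequencies satisfy $\sum_i|k_i|\le m$. Thus
$$\int wM_n\,dx=\int_{[0,\pi]^d}WV_m\,dy,\qquad V_m(y)=\max\Big\{|U(y)|:U\in\mathcal O_m,\ \int_{[0,\pi]^d}W|U|\le1\Big\}.$$
We show that $V_m/m^d$ is uniformly bounded and that $W(y)V_m(y)/m^d\to\Lambda_d/\pi^d$ for each $y\in(0,\pi)^d$. The lemma then follows by dominated convergence.

Fix $\eta\in(0,1)$ and a real Schwartz function $u$ of bandwidth $1$ with $|u|\le u(0)=1$.

*Upper bound.* Let $U$ be admissible in the definition of $V_m$. The function $v\mapsto U(y+v)u(\eta mv)$ has bandwidth $(1+\eta)m$. Rescaling the definition of $\Lambda_d$ gives
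$$|U(y)|\le\Lambda_d\Big(\frac{(1+\eta)m}\pi\Big)^d\int_{\mathbb R^d}|U(y+v)|\,|u(\eta mv)|\,dv .$$
The integral of $|U|$ over each cell of the lattice $\pi\mathbb Z^d$ is at most $1/\min W$. Fix $\delta\in(0,1]$. By the rapid decay of $u$, the part of the last integral over $\|v\|>\delta$ tends to $0$, uniformly in $y$ and $U$. The part over $\|v\|\le\delta$ is at most $2^d/\min W$. This proves uniform boundedness.

If $y\in(0,\pi)^d$ and $\delta$ is small, the ball of radius $\delta$ around $y$ lies in $(0,\pi)^d$. By continuity of $W$, the part over $\|v\|\le\delta$ is then at most $(1+\eta)/W(y)$. Hence
$$\limsup_m W(y)V_m(y)/m^d\le(1+\eta)^{d+1}\Lambda_d/\pi^d .$$

*Lower bound.* There is a real Schwartz function $G$ of bandwidth $1$ with $\int|G|\le1$ and $G(0)\ge(1-\eta)\Lambda_d/\pi^d$. To obtain it, take a nearly extremal function $G_0$ of bandwidth $1$ with $G_0(0)>0$, and replace it by its real part. All its derivatives are bounded, because its Fourier transform is bounded and compactly supported. For small $\delta$, the product $G_0(v)u(\delta v)$ is a Schwartz function of bandwidth $1+\delta$. It has the same value at $0$ and no larger $L_1$ norm. Rescaling it to bandwidth $1$ loses only a factor $(1+\delta)^d$.

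Fix $y\in(0,\pi)^d$, write $\sigma v=(\sigma_1v_1,\dots,\sigma_dv_d)$, and put
$$U(v)=m^d\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\sum_{k\in\mathbb Z^d}G\big(m(\sigma v-y+2\pi k)\big).$$
This function is odd in each variable, and Poisson summation shows that $U\in\mathcal O_m$. At $v=y$, the argument of $G$ vanishes only for $\sigma=(1,\dots,1)$ and $k=0$. By rapid decay, $U(y)=m^d(G(0)+o(1))$.

The sets $\sigma[0,\pi]^d+2\pi k$ tile $\mathbb R^d$, and $W$ is invariant under the corresponding maps. Therefore
$$\int_{[0,\pi]^d}W|U|\le\int_{\mathbb R^d}W(y+v/m)|G(v)|\,dv\le W(y)+o(1).$$
It follows that $\liminf_m W(y)V_m(y)/m^d\ge(1-\eta)\Lambda_d/\pi^d$. Letting $\eta\to0$ in both bounds completes the proof. ■

## 5. Conclusion

For $\alpha$th order smooth boundaries and vertically $\beta$-smooth distributions, the worst-case disagreement coefficient has order $\varepsilon^{-d/(d+\min(\alpha,2\beta+2))}$. For $\mathcal H_C^\infty$, with an interior target and a density comparable to an analytic function, the order is $(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^d$. This settles the problem left open by Wang (2011). For continuous positive densities the leading constant is $2\Lambda_d$, independently of $C$, the interior target and the density. For Gevrey order $s\ge1$ the corresponding order is $\log^{sd}\frac1\varepsilon$.

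Two questions remain. We have not found the leading constant for $s\ge1$. Also, our upper bounds in Theorems 5 and 6(a) hold for all targets, but we have not determined $\theta$ at targets on the boundary of $\mathcal H_C^\infty$.
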